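# Sharp Error Rates and a Critical Dimension for Self-Consuming Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu et al. (2024) bounded the total variation (TV) error of kernel density estimators that are recursively trained on mixtures of real and synthetic data. We ask how much of this error remains when the bandwidths are chosen for the whole loop. We determine the error, up to constants, for all mixing weights, sample sizes and deterministic bandwidth schedules. The answer changes at dimension $d=2$. A fully synthetic loop with $I$ generations of $n$ samples is worth $n/I$ real samples if $d=1$, $n/(I\log I)$ if $d=2$, and $n/I^{d/2}$ if $d\ge3$. With sample sizes $n_i$, total collapse is avoidable exactly when $\sum 1/n_i$, $\sum\log(en_i)/n_i$ or $\sum n_i^{-2/d}$, respectively, converges. Necessity holds for every data-driven bandwidth rule, even one that knows the true density. Finally, as synthetic data is added to a fixed amount of real data, the order of the optimal error rises and then falls if and only if $d\ge2$.

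## 1. Introduction

Generative models are increasingly trained on the output of their predecessors. Such self-consuming loops can degrade the learned distribution (Shumailov et al., 2024; Alemohammad et al., 2024), so it matters how much data is needed to keep them accurate.

Fu et al. (2024) studied this problem for arbitrary mixtures of real data and earlier models. They proved TV upper bounds for simplified diffusion models and for kernel density estimation (KDE) by adding up one-generation errors. Their bounds call for polynomial sample growth in a fully synthetic loop. The bounds also show a phase transition: with real data fixed, they first increase and then decrease in the amount of synthetic data.

Upper bounds cannot tell us whether these effects are unavoidable. In KDE, the bandwidth of one generation affects all later ones. It adds bias that they inherit, but it also smooths the noise left by all earlier generations. This suggests a question:

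*If the bandwidths are chosen for the whole loop, how many real samples is the loop worth, and does the phase transition survive?*

Our contributions are as follows.

1. We prove matching upper and lower TV bounds for the general data cycle. They hold for each fixed target density and need no regularity assumption on the intermediate models.

2. For the full synthetic data cycle, we find the effective sample size of any sequence of sample sizes, and an explicit optimal bandwidth schedule.

3. We give a necessary and sufficient condition for avoiding total collapse in that cycle, valid over all data-driven bandwidth rules.

4. We find the optimal rates for the balanced data cycle and for synthetic data augmentation. The phase transition occurs exactly when $d\ge2$.

## 2. Related Work

The closest result is Theorem 5.4 of Fu et al. (2024), an upper bound for the model studied here under one bandwidth rule. Kazdan et al. (2025) study the test log-likelihood of KDE when batches of fixed size replace or accumulate. Wang et al. (2026) prove upper rates for general estimators when fresh real data accumulates. For diffusion models, Khelifa et al. (2026a) bound the accumulated divergence in terms of score errors. Khelifa et al. (2026b) express the infinite-sample iterates as mixtures of smoothed copies of the data law, which is the analogue of our bias term. Our problem concerns the interaction of that bias with sampling noise. In parametric models, Bertrand et al. (2024) prove stability, Xu et al. (2025) study the sample growth that prevents collapse, and Turgeman and Tirer (2026) give a sharp criterion for Gaussian estimation. We know of no earlier matching TV bounds for self-consuming KDE.

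The full synthetic KDE loop is a Wright–Fisher population with random-walk mutation. Dimension two is known to be critical for the related measure-valued diffusions (Dawson and Hochberg, 1979, 1982; Konno and Shiga, 1988). That fact motivated this work, and computing second moments from two ancestral lines is standard in that literature. Our bandwidth allocation lemma adapts the method of Stein and Weiss (1969) for adding weak-type estimates.

## 3. Background

### 3.1. Self-Consuming Kernel Density Estimation

We use the model of Fu et al. (2024). Let $p_0$ be the real density on $\mathbb R^d$. Given the past, the dataset $\mathcal D_i$ consists of $n_i$ independent samples from $p_i$, with empirical measure $\bar p_i$. Writing $K_h=h^{-d}K(\cdot/h)$, the loop is

$$
\widehat p_{i+1}=K_{h_i}*\bar p_i,\qquad p_i=\alpha_ip_0+\sum_{j=1}^i\beta_i^j\,\widehat p_j .
$$

The weights are nonnegative and sum to one. Weights and sample sizes are deterministic. So are the bandwidths $h_i>0$, except in Theorem 4.5(b). We put $t_i=h_i^2$, $a_i=1/n_i$ and $TV(p,p')=\frac12\|p-p'\|_1$.

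**Standing assumptions.** The kernel $K$ is a bounded, even probability density with all moments finite. The density $p_0$ lies in $W^{2,1}\cap L^2$ and has a finite moment of order $d+\epsilon_0$ for some $\epsilon_0>0$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,K,p_0$ unless stated otherwise.

Kernels of order above two take negative values, so their estimates cannot in general be sampled without modification.

We want every generation to be accurate. The optimal error over $I$ generations is therefore

$$
R_I=\inf_{h_0,\dots,h_{I-1}}\ \max_{0\le i<I}\ \mathbb E\,TV(\widehat p_{i+1},p_0).
$$

### 3.2. Lineages

A synthetic sample is a noisy copy of a point from an earlier dataset. The *lineage from $i$* records the datasets containing its ancestors. It is the Markov chain that starts at $i$, jumps from $j$ to $k<j$ with probability $\beta_j^{k+1}$, and stops with probability $\alpha_j$. Let $\Pi$ be the set of visited states, and put

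$$
A_{k,i}=\mathbb P_i(k\in\Pi),\qquad S_k=\sum_{j\in\Pi,\ j\ge k}t_j .
$$

The $A_{k,i}$ are the coefficients that Fu et al. define by recursion. With primes denoting an independent lineage, define

$$
v_{k,i}=\mathbb E_i\big[\mathbf 1\{k\in\Pi\cap\Pi'\}(S_k\vee S'_k)^{-d/2}\big],
$$

$$
B_i=\mathbb E_iS_0=\sum_{k\le i}A_{k,i}t_k,\qquad V_i=\sum_{k\le i}a_kv_{k,i},\qquad W_i=\sum_{k\le i}a_kA_{k,i}^2 .
$$

## 4. Theoretical Results

### 4.1. General Data Cycle: Matching Upper and Lower Bounds

**Theorem 4.1.** *Let $\Delta_i=B_i+\sqrt{V_i}$. There is a constant $b_0\in(0,1]$ such that the following hold for all weights, sample sizes and bandwidths.*

*(a) If $\Delta_j\le b_0$ for all $j<i$, then $\mathbb E\,TV(\widehat p_{i+1},p_0)\asymp1\wedge\Delta_i$.*

*(b) Without any such condition, $\max_{i<I}\mathbb E\,TV(\widehat p_{i+1},p_0)\asymp1\wedge\max_{i<I}\Delta_i$. Consequently,*

$$
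R_I\asymp1\wedge N_I^{-2/(d+4)},\qquad\text{where}\quad \frac1{N_I}=\inf_{h}\Big(\max_{i<I}B_i\Big)^{d/2}\max_{i<I}V_i .
$$

*(c) With probability at least $1-\delta$, $TV(\widehat p_{i+1},p_0)$ is within $\sqrt{W_i\log(2/\delta)/2}$ of its mean.*

A single KDE fitted to $N$ real samples has optimal error of order $N^{-2/(d+4)}$. We therefore call $N_I$ the *effective sample size* of the loop.

**Proof sketch of Theorem 4.1.** Unrolling the loop along lineages splits the error into a bias and a martingale. One Fourier coefficient bounds the bias from below. We compare the second moment of the martingale with $V_i$ and bound its fourth moment by $CV_i^2(1+V_i)$. Interpolation then gives the lower bound in $L^1$. Appendix B has the full proof.

**Remark 4.2. Comparison with Previous Work.** For kernels of order two, Fu et al. take $h_i=n_i^{-1/(2d+4)}$. In a fully synthetic loop with $n_i=n$, their bound is $In^{-1/(d+2)}$ up to a logarithm. Theorem 4.1 shows that this is the true order for their bandwidth, as long as it is below one, because the bias dominates. Improving it requires different bandwidths.

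### 4.2. Full Synthetic Data Cycle: Effective Sample Size and an Exact Collapse Criterion

Let $p_i=\widehat p_i$ for $i\ge1$, and write $s_{k,i}=t_k+\dots+t_i$. Then

$$
B_i=s_{0,i},\qquad V_i=\sum_{k\le i}a_ks_{k,i}^{-d/2}. \tag{1}
$$

For a finite positive sequence $a=(a_k)$ with sum $\sigma$, define

$$
\Theta_d(a)=\begin{cases}\sigma,&d=1,\\ \sum_ka_k\log(e\sigma/a_k),&d=2,\\ \big(\sum_ka_k^{2/d}\big)^{d/2},&d\ge3.\end{cases}
$$

This is at least $\sigma$, and it increases when a term is increased or appended. For infinite sequences we take the limit.

**Theorem 4.3.** *In the full synthetic data cycle, let $\theta=\Theta_d((a_k)_{k<I})$. Then $1/N_I\asymp\theta$. Moreover, choose $h_0,h_1,\dots$ successively so that $V_i=\theta^{4/(d+4)}$. This schedule satisfies*

$$
\mathbb E\sup_{i<I}TV(\widehat p_{i+1},p_0)\lesssim\theta^{2/(d+4)}.
$$

*The last bound also holds for $I=\infty$ if $\theta<\infty$.*

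**Remark 4.4. Sample Complexity and the Critical Dimension.** Put

$$
\Lambda_1(L)=L,\qquad\Lambda_2(L)=L\log(eL),\qquad\Lambda_d(L)=L^{d/2}\quad(d\ge3).
$$

For $n_i=n$ we get $N_I\asymp n/\Lambda_d(I)$. So order $\Lambda_d(I)\epsilon^{-(d+4)/2}$ samples per generation are necessary and sufficient for a small error $\epsilon$. The earlier bound requires $(I/\epsilon)^{d+2}$.

With a constant bandwidth, $V_i=(nh^d)^{-1}\sum_{r=1}^{i+1}r^{-d/2}$. This is the series in Pólya's recurrence theorem. For $d\ge3$, later smoothing removes old noise fast enough that the variance stays of one-generation order.

We next allow infinitely many generations and arbitrary bandwidth rules. Define

$$
\psi_1(n)=\frac1n,\qquad\psi_2(n)=\frac{\log(en)}n,\qquad\psi_d(n)=n^{-2/d}\quad(d\ge3).
$$

**Theorem 4.5.** *Consider the full synthetic data cycle.*

*(a) If $\sum_i\psi_d(n_i)<\infty$, some deterministic schedule makes $\widehat p_i$ converge in TV, almost surely, to a random density $p_\infty$ with $\mathbb P(TV(p_\infty,p_0)<1)>0$.*

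*(b) Let each $h_i>0$ be any measurable function of $\mathcal D_0,\dots,\mathcal D_i$, of $p_0$, and of independent randomness. For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$, independent of the rule and of the sample sizes, such that for $1\le k\le l$,*

$$
\mathbb P\Big(\max_{k\le i\le l}TV(\widehat p_i,p_0)\le1-\eta\Big)\le C_\eta\exp\Big(-c_\eta\sum_{i=k}^{l-1}\psi_d(n_i)\Big).
$$

*In particular, if $\sum_i\psi_d(n_i)=\infty$, the loop collapses totally: $\limsup_iTV(\widehat p_i,p_0)=1$ almost surely.*

**Proof sketch of Theorem 4.5.** Part (a) follows from a maximal inequality for the accumulated noise. For (b), we construct a bounded, nonnegative potential on probability measures. While the model overlaps $p_0$, no bandwidth can increase this potential, and drawing $n$ samples lowers its mean by at least a multiple of $\psi_d(n)$. Appendix D has the full proof.

**Remark 4.6. Critical Sample Growth.** The schedule $n_i\asymp i\log^\gamma i$ can avoid total collapse exactly when $\gamma>1$ on the line, and exactly when $\gamma>2$ in the plane. For $d\ge3$, the schedule $n_i\asymp(i\log^\gamma i)^{d/2}$ can do so exactly when $\gamma>1$. In every convergent case, Theorem 4.3 shows that multiplying all $n_i$ by a large constant makes the error uniformly small for all time.

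### 4.3. Balanced Data Cycle: A Polylogarithmic Cost

**Corollary 4.7.** *If $p_i=(p_0+\widehat p_1+\dots+\widehat p_i)/(i+1)$, then*

$$
\frac1{N_I}\asymp\Big(\max_{k<I}n_k^{-2/d}+\sum_{k<I}\frac{n_k^{-2/d}}{k+2}\Big)^{d/2}.
$$

*For $n_k=n$, this gives $N_I\asymp n/\log^{d/2}(eI)$.*

**Remark 4.8. Bounded Sample Sizes Do Not Suffice.** Here $A_{k,i}=1/(k+2)$ for $k<i$, so the coefficients sum to order $\log i$. The Gamma-function coefficients in Corollary 4.8 of Fu et al. have a bounded sum, but they depart from the recursion defining $A_{k,i}$ once $k\le i-3$. For KDE, the logarithm is unavoidable.

### 4.4. Phase Transition Under Synthetic Data Augmentation

**Corollary 4.9.** *Let $p_i=\frac n{n+m}p_0+\frac m{n+m}\widehat p_i$ and $n_i=n+m$ for $i\ge1$, and let $n_0\le n+m$. Put $\lambda=m/n$ and $L=\min\{I,1+\lambda\}$. Then*

$$
R_I\asymp1\wedge\Big(\frac1{n_0}+\frac{\Lambda_d(L)}{n+m}\Big)^{2/(d+4)}.
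$$

**Remark 4.10. The Transition Requires $d\ge2$.** Take $n_0=n$, so that the amount of real data does not depend on $m$. The factor $n/N_I$ lost to synthetic data has the following order.

| | $1+\lambda\le I$ | $1+\lambda\ge I$ |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $\log(e(1+\lambda))$ | $1+I\log(eI)/(1+\lambda)$ |
| $d\ge3$ | $(1+\lambda)^{d/2-1}$ | $1+I^{d/2}/(1+\lambda)$ |

On the line, any amount of synthetic data costs only a constant factor. For $d\ge2$, the rate worsens until $1+\lambda=I$, and it returns to the real-data rate at $\lambda\asymp\Lambda_d(I)$. Fu et al. observed numerically that the peak of their upper bound moves right as generations pass. For the optimal KDE rate, it moves linearly.

## 5. Conclusion

An optimally tuned self-consuming KDE is as accurate as one KDE fitted to $N_I$ real samples, and $N_I$ is determined by two independent lineages. This gives sharp sample requirements for the standard data cycles and identifies when the phase transition is real. Our rates concern deterministic schedules, while the collapse criterion covers all data-driven rules. We have not shown that such rules cannot improve the rates, and we make no claim about trained score networks.

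## Appendix A. Auxiliary Lemmas

For a finite set $\Gamma$, let $K_\Gamma$ be the convolution of the $K_{h_j}$, $j\in\Gamma$, with $K_\emptyset$ the point mass at zero. Put $K_{k,i}=K_{\{k,\dots,i\}}$ and $\xi_k=\bar p_k-p_k$. Let $\mathcal G_k$ be the information available just before $\mathcal D_k$ is drawn, and let $\mathcal F$ denote the characteristic function. Fix $q\in(d,d+\epsilon_0)$ and set $w(x)=(1+|x|)^q$. This weight is convex and submultiplicative, and $1/w$ is integrable.

We use Hardy's inequality $\int_0^\infty(u^{-1}\int_0^uf)^2du\le4\int_0^\infty f^2$. We also use the following inequality for martingale differences $Y_r$ (Burkholder, 1973):

$$
\mathbb E\Big(\sum_rY_r\Big)^4\lesssim\mathbb E\Big(\sum_r\mathbb E[Y_r^2\mid\text{past}]\Big)^2+\sum_r\mathbb EY_r^4. \tag{2}
$$

**Lemma A.1.** *Let $\Gamma\ne\emptyset$ and $s=\sum_{j\in\Gamma}t_j$. Then:*

*(a) $|\mathcal FK(\omega)|\le\exp(-c(|\omega|^2\wedge1))$;*

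*(b) $\|K_\Gamma\|_\infty\lesssim s^{-d/2}$;*

*(c) $\int|x|^rK_\Gamma\le C_rs^{r/2}$ for every $r>0$;*

*(d) $\|K_\Gamma*p_0-p_0\|_1\lesssim s$.*

*Proof.* Part (a) follows from Taylor expansion at zero, the bound $|\mathcal FK|<1$ elsewhere, and the Riemann–Lebesgue lemma.

Part (b) is a case of a theorem of Bobkov and Chistyakov (2014), and we recall the argument. It is immediate if some $t_j\ge s/2$. Otherwise, (a) and $\mathcal FK\in L^2$ give $\int|\mathcal FK|^r\le Cr^{-d/2}$ for $r\ge2$. Hence $\int|\mathcal FK(h_j\omega)|^{s/t_j}d\omega\le Cs^{-d/2}$. Apply Fourier inversion and Hölder's inequality with exponents $s/t_j$.

Part (c) follows from the Marcinkiewicz–Zygmund and Minkowski inequalities for $r\ge2$, and from Jensen's inequality for $r<2$. Part (d) follows from Taylor's formula in $W^{2,1}$, since $K_\Gamma$ is centered. ∎

**Lemma A.2.** *Let $k\le i$, and let $\Phi$ be a $\mathcal G_k$-measurable functional that is $1$-Lipschitz in $L^1$. Given $\mathcal G_k$, the variable $\Phi(\widehat p_{i+1})$ exceeds its conditional mean by more than $u>0$ with probability at most*

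$$
\exp\Big(-\frac{u^2}{2\sum_{j=k}^ia_jA_{j,i}^2}\Big).
$$

*Proof.* Generate each sample by independently choosing its source and, if it is synthetic, a uniform parent in the corresponding dataset and a kernel displacement. Moving one point of $\mathcal D_j$ then moves only that point and its descendants. Their expected fraction in $\mathcal D_i$ is $a_jA_{j,i}$. Reveal the samples one at a time. Each of the $n_j$ Doob martingale increments from $\mathcal D_j$ has conditional range at most $2a_jA_{j,i}$. The Azuma–Hoeffding inequality gives the claim. ∎

**Lemma A.3.** *Let $V_0,\dots,V_{I-1}$ be as in (1), and let $b=\sum_{k<I}t_k$. Every schedule satisfies $b^{d/2}\max_iV_i\gtrsim\Theta_d(a)$. For each $v>0$ there is a unique schedule with all $V_i=v$, and it satisfies $b^{d/2}v\lesssim\Theta_d(a)$.*

*Proof.* Taking the infimum over positive probability vectors $\pi$, define

$$
H=\inf_\pi\sum_ka_k\int_{\pi_k/2}^1u^{-d/2}du .
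$$

The integral is of order $1$ for $d=1$, equals $\log(2/\pi_k)$ for $d=2$, and is of order $\pi_k^{1-d/2}$ for $d\ge3$. In the last two cases, Gibbs' and Hölder's inequalities show that the resulting sums are minimized by $\pi_k\propto a_k^{2/d}$. Thus $H\asymp\Theta_d(a)$.

Put $x_k=\sum_{j<k}t_j$ and $F(x)=\sum_ka_k(x-x_k)^{-d/2}\mathbf 1\{x\ge x_{k+1}\}$. This function decreases between its jumps, and $F(x_{i+1})=V_i$. Therefore

$$
3b\max_iV_i\ge\int_0^{3b}F\ge\sum_ka_k\int_{t_k}^{2b}u^{-d/2}du\ge(2b)^{1-d/2}H .
$$

This proves the first claim.

Given the earlier bandwidths, $V_i$ decreases continuously from $\infty$ to $0$ as $t_i$ increases. So the equations $V_i=v$ have a unique solution. For that solution, $G(x)=\sum_ka_k(x-x_k)^{-d/2}\mathbf 1\{x>x_k\}$ is at least $v$ on $(0,b]$. Remove the intervals $(x_k,x_k+b\pi_k/2)$, whose total length is $b/2$, and integrate $G$ over the rest of $(0,b]$. This gives

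$$
\frac{vb}2\le\sum_ka_k\int_{b\pi_k/2}^bu^{-d/2}du .
$$

Taking the infimum over $\pi$ yields $vb^{d/2}\le2H$. ∎

## Appendix B. Proof of Theorem 4.1

Part (c) is Lemma A.2 with $\Phi=\pm\|\cdot-p_0\|_1$. We prove (a) in five steps and then deduce (b). Write $e_i=\mathbb E\,TV(\widehat p_{i+1},p_0)$.

**Step 1: Decomposition.** Define $g_{k,i}=\mathbb E_i[\mathbf 1\{k\in\Pi\}K_{\Pi\cap[k,i]}]$, a nonnegative function of mass $A_{k,i}$. Induction on $i$ gives

$$
\mathbb E\widehat p_{i+1}=\mathbb E_iK_\Pi*p_0,\qquad Z_i:=\widehat p_{i+1}-\mathbb E\widehat p_{i+1}=\sum_{k\le i}g_{k,i}*\xi_k . \tag{3}
$$

For $\kappa>0$, split $g_{k,i}=g_{k,i}^-+g_{k,i}^+$ according to whether $S_k\le\kappa$ or $S_k>\kappa$. Let $\tau$ be the first state $j$ visited by the lineage with $S_j>\kappa$, if there is one. Put $\nu_j=\mathbb E_i[\mathbf 1\{\tau=j\}K_{\Pi\cap(j,i]}]$, and let $|\nu_j|$ be its mass. The Markov property gives

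$$
g_{k,i}^+=\sum_{j=k}^i\nu_j*g_{k,j},\qquad\sum_j|\nu_j|=\mathbb P_i(S_0>\kappa)\le B_i/\kappa. \tag{4}
$$

For integers $r\ge1$, we have $S_0^r\le r\sum_{j\in\Pi}t_j(\sum_{l\in\Pi,\,l\le j}t_l)^{r-1}$. The Markov property then gives Kac's moment bound

$$
\mathbb E_iS_0^r\le r!\,B_i\big(\max_{j\le i}B_j\big)^{r-1}. \tag{5}
$$

**Step 2: Norms of $g_{k,i}$.** We claim that

$$
\|g_{k,i}\|_2^2\asymp v_{k,i},\qquad\|g_{k,i}\|_\infty^2\lesssim t_k^{-d/2}v_{k,i}. \tag{6}
$$

The upper $L^2$ bound follows from Lemma A.1(b) and $\int K_\Gamma K_{\Gamma'}\le\|K_\Gamma\|_\infty\wedge\|K_{\Gamma'}\|_\infty$. The $L^\infty$ bound follows from the same lemma, because $S_kS_k'\ge t_k(S_k\vee S_k')$ when both lineages visit $k$.

For the lower bound, let $g^*$ be the decreasing rearrangement of $g_{k,i}$. Chebyshev's inequality on the centered ball of volume $u$ gives

$$
\int_0^ug^*\ge\tfrac12\mathbb P_i\big(k\in\Pi,\ S_k^{d/2}\le cu\big).
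$$

By Hardy's inequality,

$$
\|g_{k,i}\|_2^2\gtrsim\int_0^\infty u^{-2}\,\mathbb P_i\big(k\in\Pi\cap\Pi',\ (S_k\vee S_k')^{d/2}\le cu\big)\,du=c\,v_{k,i}.
$$

**Step 3: Upper bound.** Lemma A.1(d) gives $\|\mathbb E\widehat p_{i+1}-p_0\|_1\lesssim B_i$. Take $\kappa=1$ and split $Z_i=Z^-+Z^+$ accordingly. By (4), $Z^+=\sum_j\nu_j*Z_j$. Since $\|Z_j\|_1\le2$, we get $\|Z^+\|_1\le2B_i$.

Since $B_j\le1$ for $j<i$, (5) and Lemma A.1(c) give $\int w\,\mathbb Ep_k\lesssim1$ for $k\le i$. Also $\int w\,(g_{k,i}^-)^2\lesssim v_{k,i}$. To see this, bound the kernel with the larger value of $S_k$ by its supremum and integrate $w$ against the other. Cauchy–Schwarz and martingale orthogonality now give

$$
(\mathbb E\|Z^-\|_1)^2\lesssim\int w\,\mathbb E(Z^-)^2\le\sum_ka_k\int w\cdot\big((g_{k,i}^-)^2*\mathbb Ep_k\big)\lesssim V_i .
$$

Thus $e_i\lesssim1\wedge\Delta_i$.

**Step 4: Lower bound from the bias.** Fix $\omega\ne0$ with $|\mathcal Fp_0(\omega)|\ge1/2$. By Lemma A.1(a), $|\mathcal FK_\Pi(\omega)|\le\exp(-c(S_0\wedge1))$. Hence

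$$
2e_i\ge\|\mathbb E\widehat p_{i+1}-p_0\|_1\ge\tfrac12\big|1-\mathbb E_i\mathcal FK_\Pi(\omega)\big|\gtrsim\mathbb E_i(S_0\wedge1).
$$

Cauchy–Schwarz and (5) give

$$
\mathbb E_i(S_0\wedge1)\ge\frac{B_i^2}{\mathbb E_i[S_0(S_0\vee1)]}\ge\frac{B_i}{1+2(1\vee B_i)} .
$$

So $e_i\gtrsim1\wedge B_i$. We may therefore assume $B_i\le b_0$ from now on.

**Step 5: Lower bound from the noise.** Write $[f]_r=(\mathbb E\int|f|^r)^{1/r}$. By (3) and (6), $[Z_j]_2^2\lesssim V_j\le1$ for $j<i$. Hence $[p_k]_2\le M$ for $k\le i$, with $M$ independent of $b_0$. Orthogonality gives

$$
\sum_ka_k\|g_{k,i}\|_2^2=[Z_i]_2^2+\sum_ka_k[g_{k,i}*p_k]_2^2 .
$$

By (6) and Young's inequality,

$$
c_1\sqrt{V_i}\le[Z_i]_2+M\sqrt{W_i}. \tag{7}
$$

The squared mass of $g_{k,j}^-$ is at most $\kappa^{d/2}v_{k,j}$. So (4) and Minkowski's inequality imply, for $j\le i$,

$$
\sqrt{W_j}\le\kappa^{d/4}\sqrt{V_j}+\frac{B_j}\kappa\max_{l\le j}\sqrt{W_l}.
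$$

Choose $\kappa\le1$ with $4M\kappa^{d/4}\le c_1$, and set $b_0=\kappa/2$. Taking the maximum over $j$ gives $\max_{l\le i}\sqrt{W_l}\le2\kappa^{d/4}(1+\sqrt{V_i})$. Substituting back gives $\sqrt{W_i}\le2\kappa^{d/4}\sqrt{V_i}+CB_i$.

Thus (7) implies $\sqrt{V_i}\lesssim[Z_i]_2+B_i$. Either $B_i\gtrsim\sqrt{V_i}$, in which case Step 4 finishes the proof of (a), or $[Z_i]_2^2\gtrsim V_i$.

In the second case, apply (2) to $Z_i(x)$, revealing one sample at a time, and integrate over $x$. Minkowski's and Young's inequalities and (6) yield

$$
\begin{aligned}
[Z_i]_4^4&\lesssim\Big[\sum_ka_k\,g_{k,i}^2*p_k\Big]_2^2+\sum_ka_k^3\|g_{k,i}\|_4^4\\
&\lesssim M^2V_i^2+\sum_k(a_kt_k^{-d/2})(a_kv_{k,i})^2\ \lesssim\ V_i^2(1+V_i).
\end{aligned}
$$

The last step uses $a_kt_k^{-d/2}\le V_k\le1+V_i$. By Hölder's inequality,

$$
[Z_i]_1\ge[Z_i]_2^3/[Z_i]_4^2\gtrsim1\wedge\sqrt{V_i}.
$$

Since $[Z_i]_1\le4e_i$, this and Step 4 prove (a).

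**Proof of (b).** If $\Delta_i\le b_0$ for all $i<I$, apply (a) to each $i$. Otherwise, apply it to the first $i$ with $\Delta_i>b_0$, which gives $e_i\gtrsim1$.

Finally, let $B=\max_iB_i$ and $V=\max_iV_i$. Multiplying every $t_k$ by $z$ replaces $(B,V)$ by $(zB,z^{-d/2}V)$. The formula for $R_I$ follows from

$$
\inf_{z>0}\big(zB+z^{-d/4}\sqrt V\big)\asymp(B^{d/2}V)^{2/(d+4)}.\qquad∎
$$

## Appendix C. Proof of Theorem 4.3

Lemma A.3 gives $1/N_I\asymp\theta$. To move the supremum inside the expectation, we need a maximal inequality.

**Lemma C.1.** *In the full synthetic data cycle, let $0\le k_0<I\le\infty$ and $\sum_{j<I}t_j\le1$. Suppose that $\sum_{j=k_0}^ia_js_{j,i}^{-d/2}\le v\le1$ for $k_0\le i<I$. Then $\sigma:=\sum_{k_0\le j<I}a_j\le v$, and*

$$
\mathbb E\sup_{k_0\le i<I}\Big\|\sum_{j=k_0}^iK_{j,i}*\xi_j\Big\|_1\lesssim\sqrt v+\sigma^{2/5}.
$$

*Proof.* The bound $\sigma\le v$ holds because $s_{j,i}\le1$.

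Put $\rho_i=\sqrt v\,K_{0,i}*(1/w)$. Since $K_{0,i}$ has mass at least $1/2$ in a fixed ball, $\rho_i\gtrsim\sqrt v/w$ pointwise. For $k_0\le k\le i+1$, define

$$
U(k,i)=\int\Big(\rho_i^2+\Big(\sum_{k_0\le j<k}K_{j,i}*\xi_j\Big)^2\Big)^{1/2}.
$$

We have $U(k_0,i)\lesssim\sqrt v$, and it suffices to bound $\mathbb E\sup_iU(i+1,i)$.

The inner sum telescopes to $K_{k,i}*p_k-K_{k_0,i}*p_{k_0}$. So $U(k,i)\le C$, and $U(k,i)$ is $1$-Lipschitz in $p_k$. It is also nonincreasing in $i$. Indeed, it is the $L^1$ norm of an $\mathbb R^2$-valued function, and increasing $i$ convolves that function with a probability density.

*Conditional means.* Let $Y_k=\int wp_k$ and $Y=\sup_{k<I}Y_k$. Convexity of $w$ makes $Y_k$ a submartingale. By Jensen's inequality and Lemma A.1(c), it is bounded in $L^{(d+\epsilon_0)/q}$. Doob's inequality gives $\mathbb EY\lesssim1$.

The second derivative of $z\mapsto(\rho^2+z^2)^{1/2}$ is at most $1/\rho$. Hence, for $k<l\le i+1$,

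$$
\begin{aligned}
\mathbb E[U(l,i)\mid\mathcal G_k]-U(k,i)&\le\sum_{k\le j<l}a_j\int\frac{K_{j,i}^2*\mathbb E[p_j\mid\mathcal G_k]}{2\rho_i}\\
&\lesssim\frac Y{\sqrt v}\sum_{k\le j<l}a_js_{j,i}^{-d/2}.
\end{aligned}\tag{8}
$$

*Deviations.* Let

$$
D_{k,l}=\sup_{l-1\le i<I}\big(U(l,i)-\mathbb E[U(l,i)\mid\mathcal G_k]\big)_+ .
$$

Split $[0,C]$ into intervals of length $\eta\le1$. For each interval, select the first $i$ whose conditional mean lies in it, if there is one. These indices are $\mathcal G_k$-measurable. By monotonicity of $U(l,\cdot)$, the deviation at any index exceeds the deviation at its selected index by at most $\eta$. Lemma A.2 and a union bound give

$$
\mathbb P(D_{k,l}>2\eta)\le\frac C\eta\exp\Big(-\frac{\eta^2}{2\sum_{k\le j<l}a_j}\Big). \tag{9}
$$

*Chaining.* Put $x_l=(2\sigma)^{-1}\sum_{k_0\le j<l}a_j\in[0,1/2]$. For $r\ge0$, let $l_r$ be the smallest index for which $x_{l_r}$ and $x_l$ lie in the same half-open dyadic interval of length $2^{-r}$. Then $k_0=l_0\le l_1\le\cdots$, and eventually $l_r=l$.

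As $l$ varies, there are at most $2^{r+1}$ pairs $(l_r,l_{r+1})$. Each satisfies $\sum_{l_r\le j<l_{r+1}}a_j\le2\sigma_r$, where $\sigma_r=2^{-r}\sigma$. Set $D_{k,k}=0$. Using (9) with $\eta=\sigma_r^{2/5}$, together with $D_{k,l}\le C$ and $2^r\le1/\sigma_r$, we obtain

$$
\mathbb E\max_lD_{l_r,l_{r+1}}\le2\sigma_r^{2/5}+C\sigma_r^{-7/5}\exp(-\sigma_r^{-1/5}/4)\lesssim\sigma_r^{2/5}.
$$

Telescoping along the chain for $l=i+1$ and using (8) gives

$$
\sup_iU(i+1,i)\le C\sqrt v\,(1+Y)+\sum_{r\ge0}\max_lD_{l_r,l_{r+1}} .
$$

Taking expectations proves the lemma. ∎

To finish the proof of Theorem 4.3, we may assume that $\theta$ is below a small constant, since $TV\le1$. For $v=\theta^{4/(d+4)}$, Lemma A.3 applied to each finite initial segment gives $\sum_jt_j\lesssim\theta^{2/(d+4)}$. In particular, $\sum_jt_j\le1$. Lemma A.1(d) bounds every bias by $C\theta^{2/(d+4)}$. Lemma C.1 with $k_0=0$ bounds the expected supremum of the noise by $C(\theta^{2/(d+4)}+\theta^{2/5})$. Since $2/5\ge2/(d+4)$, the proof is complete. ∎

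## Appendix D. Proof of Theorem 4.5

### D.1. The Convergent Case

If $\sum\psi_d(n_i)<\infty$, then $\Theta_d((a_j)_{j\ge k})\to0$ as $k\to\infty$. Fix $b\in(0,1]$. By Lemma A.3, for each $r\ge1$ there are an index $k_r$ and a schedule $(t_j)_{j\ge k_r}$ of total at most $2^{-r-1}b$ such that

$$
\sum_{j=k_r}^ia_js_{j,i}^{-d/2}\le2^{-r}\qquad\text{for all }i\ge k_r .
$$

Extend these schedules by zero and add them, together with any positive sequence of total $b/2$. The resulting schedule has total at most $b$ and satisfies the display for every $r$.

For fixed $k$, write

$$
\widehat p_{i+1}=K_{k,i}*p_k+\sum_{j=k}^iK_{j,i}*\xi_j .
$$

The first term is Cauchy in $L^1$, because $\sum t_j<\infty$ and translation is continuous in $L^1$. Lemma C.1 with $k_0=k_r$ therefore gives

$$
\mathbb E\limsup_{i,i'\to\infty}\|\widehat p_i-\widehat p_{i'}\|_1\lesssim2^{-2r/5}.
$$

Letting $r\to\infty$ proves almost sure convergence to a density $p_\infty$. By bounded convergence and Lemma A.1(d), $TV(\mathbb Ep_\infty,p_0)\le Cb<1$ for small $b$. If $p_\infty$ were almost surely singular to $p_0$, its mean would be singular too. This proves (a). ∎

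### D.2. The Divergent Case

Constants may now depend on $\eta$. Call a density $p$ *good* if $TV(p,p_0)\le1-\eta$, that is, if $\int p\wedge p_0\ge\eta$. Let $\varphi_s$ be the centered Gaussian density with covariance $s\operatorname{Cov}(K)$. For a probability measure $\mu$, define

$$
J(\mu)=\int_0^1\!\!\int_{\mathbb R^d}\big(1-e^{-\varphi_s*\mu(x)}\big)\,dx\,ds\in[0,1].
$$

**Step 1: Sampling lowers $J$.** Let $p$ be good, and let $\bar p$ be the empirical measure of $n=1/a$ independent samples from $p$. We claim that

$$
\mathbb EJ(\bar p)\le J(p)-c\,\psi_d(n). \tag{10}
$$

Put $y=\varphi_s*p(x)$ and $\chi(z)=e^{-z}-1+z\ge0$. For $X\sim p$,

$$
\begin{aligned}
\mathbb Ee^{-\varphi_s*\bar p(x)}-e^{-y}&=e^{-y}\Big(\big(1+\mathbb E\chi(a(\varphi_s(x-X)-y))\big)^n-1\Big)\\
&\ge ne^{-y}\,\mathbb E\chi\big(a(\varphi_s(x-X)-y)\big)\ \ge\ 0 .
\end{aligned}\tag{11}
$$

Let $M_1=4\|p_0\|_2^2/\eta^2$ and $G_s=\{\varphi_s*p\le M_1\}$. The complement of $G_s$ has volume at most $1/M_1$. There is $s_0\in(0,1]$ such that

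$$
\varphi_s(x-X)-y\ge cs^{-d/2}\qquad\text{if }s\le s_0,\ x\in G_s\text{ and }|x-X|\le\sqrt s .
$$

Let $u_s$ be the uniform density on the centered ball of radius $\sqrt s$. Since $\chi(z)\gtrsim z\wedge z^2$ for $z\ge0$, the quantity in (11) is at least $c(1\wedge as^{-d/2})\,u_s*p(x)$ for such $s$ and $x$. By Cauchy–Schwarz,

$$
\int_{G_s}u_s*p\ge\int_{G_s}u_s*(p\wedge p_0)\ge\eta-\|p_0\|_2M_1^{-1/2}=\eta/2 .
$$

Therefore $J(p)-\mathbb EJ(\bar p)\gtrsim\int_0^{s_0}(1\wedge as^{-d/2})\,ds\asymp\psi_d(n)$, which is (10).

**Step 2: Smoothing raises $J$ by at most $Ch^2$.** Put $t=h^2$. The inner integral in $J$ lies in $[0,1]$, so the semigroup property gives $J(\varphi_t*\mu)\le J(\mu)+t$. Since $1-e^{-z}$ is $1$-Lipschitz on $[0,\infty)$, scaling gives

$$
|J(K_h*\mu)-J(\varphi_t*\mu)|\le t\int_0^\infty\|(K-\varphi_1)*\varphi_s\|_1\,ds .
$$

The moments of $K-\varphi_1$ vanish up to order two. By Taylor's formula, the integrand is at most $2\wedge Cs^{-3/2}$. Hence

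$$
J(K_h*\mu)\le J(\mu)+Ch^2. \tag{12}
$$

**Step 3: A second potential pays for smoothing.** Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $f(x)=e^{-\gamma\langle x\rangle}$. We claim that, for a small fixed $\gamma\in(0,1]$,

$$
\int f\,d(K_h*\mu)\le\int f\,d\mu-ch^2\qquad\text{whenever }K_h*\mu\text{ is good}. \tag{13}
$$

Every good density has mass at least $\eta/2$ in a fixed ball. Since $K_h*\mu\le h^{-d}\|K\|_\infty$, goodness forces $h\le h_*$ for a constant $h_*$. Tightness of $K$ then gives $\mu(|x|\le r_*)\ge\eta/4$ for a constant $r_*$.

The Hessian of $\langle x\rangle$ is at least $\langle x\rangle^{-3}\mathrm{Id}$, so

$$
\nabla^2f(x)\preceq\big(\gamma^2-\gamma e^{-\langle x\rangle}\langle x\rangle^{-3}\big)\mathrm{Id}.
$$

For $Y\sim K$ and $h\le h_*$, Taylor's formula gives

$$
\begin{aligned}
\mathbb Ef(x+hY)-f(x)&=h^2\,\mathbb E\int_0^1(1-u)\,Y^\top\nabla^2f(x+uhY)Y\,du\\
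&\le h^2\big(C\gamma^2-c\gamma\mathbf 1\{|x|\le r_*\}\big),
\end{aligned}
$$

with $c,C$ independent of $\gamma$. Integrating against $\mu$ and taking $\gamma$ small proves (13).

**Step 4: Combining the potentials.** Put $\mathcal L(\mu)=J(\mu)+M\int f\,d\mu\in[0,1+M]$. By (12) and (13), we can fix $M$ so large that $\mathcal L(K_h*\mu)\le\mathcal L(\mu)$ whenever $K_h*\mu$ is good. This inequality is deterministic, so it holds however $h$ was selected. Also $\mathcal L\ge c$ on good densities.

Let $E_i\in\mathcal G_i$ be the event that $p_k,\dots,p_i$ are all good, and put $z_i=\mathbb E[\mathcal L(p_i)\mathbf 1_{E_i}]$. Sampling preserves the conditional mean of $\int f\,d\mu$. So (10) gives

$$
z_{i+1}\le\mathbb E[\mathcal L(\bar p_i)\mathbf 1_{E_i}]\le z_i-c\,\psi_d(n_i)\,\mathbb P(E_i)\le z_i\exp\Big(-\frac{c\,\psi_d(n_i)}{1+M}\Big).
$$

Iterating and using $\mathbb P(E_l)\le z_l/c$ proves the bound in (b). If the series diverges, let $l\to\infty$ and take a countable union over $k$ and rational $\eta$. ∎

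## Appendix E. Proof of Corollary 4.7

Fix $k<i$. When the lineage first leaves $\{k+1,\dots,i\}$, it is equally likely to stop or to land at any one of $0,\dots,k$. Thus $A_{k,i}=1/(k+2)$, and

$$
\max_{i<I}B_i\asymp\max_{k<I}t_k+\sum_{k<I}\frac{t_k}{k+2}.
$$

Let $u=\max_{k<I}a_kt_k^{-d/2}$. We have $v_{k,i}\le A_{k,i}^2t_k^{-d/2}$, with equality for $k=i$. Since $\sum_k(k+2)^{-2}<1$, it follows that $u\le\max_iV_i\le2u$. For a given $u$, every schedule satisfies $t_k\ge(a_k/u)^{2/d}$, and equality for all $k$ is allowed. Substitution into the definition of $N_I$ proves the result. ∎

## Appendix F. Proof of Corollary 4.9

Put $\beta=\lambda/(1+\lambda)$. Then

$$
B_i=\sum_{k\le i}\beta^{i-k}t_k,\qquad V_i=\sum_{k\le i}\beta^{2(i-k)}a_ks_{k,i}^{-d/2}.
$$

*Lower bound.* Generation zero gives $B_0^{d/2}V_0=1/n_0$. Let $\ell=\lfloor L\rfloor$. Since $\beta^{\ell-1}\ge\beta^\lambda\ge1/e$, the quantities $B_i$ and $V_i$ for $i<\ell$ are within absolute factors of those in (1). As $a_k\ge1/(n+m)$, Lemma A.3 gives $1/N_I\gtrsim\Lambda_d(L)/(n+m)$.

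*Upper bound.* Take $t_0=1$ and $t_k=1/L$ for $k\ge1$. Since $\sum_{0\le r<I}\beta^r\le L$, for $i<I$ we have $B_i\le2$ and

$$
\begin{aligned}
V_i&\le\frac1{n_0}+\frac{L^{d/2}}{n+m}\sum_{r=1}^I\beta^{r-1}r^{-d/2}\\
&\le\frac1{n_0}+\frac{L^{d/2}}{n+m}\Big(\sum_{1\le r\le L}r^{-d/2}+L^{1-d/2}\Big)\ \lesssim\ \frac1{n_0}+\frac{\Lambda_d(L)}{n+m}.
\end{aligned}
$$

Hence $1/N_I\asymp1/n_0+\Lambda_d(L)/(n+m)$, and Theorem 4.1(b) completes the proof. ∎
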